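# Matching the Best Reweighted Retrieval Corpus via Convex Data Importance Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Data importance learning prunes or reweights the $M$ sources of a retrieval corpus. The model then uses the top $K$ surviving documents among the $L$ it retrieves. The objective is nonconvex, and good prunings are hard to find. We show that the optimum can be matched without being found. For additive utilities, a query-time filter learned by convex optimization has error at most $(1+\epsilon)\mathrm{OPT}+\delta$, where $\mathrm{OPT}$ is the error of the best reweighting. It needs $M^{O(\sqrt{L/K}/\epsilon)}/\delta^2$ validation queries, for arbitrary rankings and query distributions.

For $2K\le L=O(K)$ we determine the exponent up to a constant factor: coming within $\epsilon$ of the optimum in polynomial time takes $M^{\Theta(\min\{K,1/\epsilon\})}$ validation queries. For majority voting the exponent is $\Theta(K)$, even at constant $\epsilon$. These lower bounds assume the hardness of sparse noisy parity, and they have unconditional analogues for statistical query algorithms. For $L\ge4K$, $\epsilon\geq 1/K$ and large $M$, we also show that no convex formulation improves the order $\sqrt{L/K}/\epsilon$ of the exponent.

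## 1 Introduction

A retrieval-augmented model is only as reliable as the documents it retrieves. Lyu et al. [1] proposed to learn one weight per source by maximizing the multilinear extension of the validation utility. They compute its gradient efficiently for the additive utility of Jia et al. [2] and apply projected gradient ascent. This leaves the underlying question open: *can an efficient method perform as well as the optimal weights, and how much validation data does it need?*

**Retrieval with source weights.** There are $M\ge2$ sources, and each document may be its own source. A query returns a ranked list of at most $L$ documents, where $L\ge K$. Document $i$ has a source $\sigma_i\in[M]$ and a cost $c_i\in[0,1]$, which is one minus the utility of the answer generated from it. We pad the list to length $n=L+K$ with empty slots of cost $1$. These belong to an extra source $0$ of weight $w_0=1$.

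Weights $w\in[0,1]^M$ keep document $i$ independently with probability $w_{\sigma_i}$. Let $X_i$ indicate this event and let $W_i=X_1+\dots+X_i$. The additive error is

$$
\operatorname{err}(w;\sigma,c)=\frac1K\sum_{i=1}^n c_i\,p_i(w),\qquad p_i(w)=\Pr[X_i=1,\ W_{i-1}<K].
$$

This is one minus the objective in Section 2.4 of [1]. Vectors $w\in\{0,1\}^M$ are *prunings*. If whole sources are sampled instead of documents, the optimum is a pruning, so our benchmark covers that variant too.

For $s\ge1$ let $\mathcal W_s=\{w\in[0,1]^M:\sum_j(1-w_j)^2\le s\}$. This set contains every reweighting that changes at most $s$ sources. Given a query distribution, $\mathrm{OPT}_s$ is the least expected error over $\mathcal W_s$, and $\mathrm{OPT}=\mathrm{OPT}_M$.

**Filters.** A *filter* maps a query to a probability vector $\pi$ on the $n$ positions without seeing $c$. Its error is $\langle c,\pi\rangle$, the additive error of a weighted vote. Every reweighting defines a filter, namely $\pi=p(w)/K$, but a filter need not come from fixed weights. Our filters read only $\sigma$. Our lower bounds in Section 3.1 also let them read the generated answers. As in [1], costs are observed on validation queries.

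**Earlier work.** For $K=1$, pruning contains assortment optimization under ranking preferences, which is hard to approximate [3]. Avoiding such hardness by predicting outside the comparison class is a standard idea, used for example to compete with the best cut [4].

The closest algorithms learn a single threshold or ReLU through polynomial approximation [5, 6, 7], including one-sided approximation [8]. Applied to each event $W_{i-1}<K$ separately, uniform approximation needs degree $\Omega(\sqrt{KL})$ [9], so the exponent grows with $K$. The improved agnostic learner for disjunctions [10] runs in subexponential time.

On the hardness side, gaps between statistical and efficient sample sizes are known for sparse halfspaces [11]. Reductions from sparse parity give an exponent $\Omega(\log(1/\epsilon))$ for disjunctions [12]. Approximate rank was used as a barrier to agnostic learning in [13, 14].

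We build on these methods and make the following contributions.

- For additive utilities, we match the best reweighting up to a factor $1+\epsilon$ and an additive $\delta$. For fixed $L/K$ and $\epsilon$ the algorithm runs in polynomial time, however large $K$ is. Against $\mathcal W_s$, its cost depends on $s$ instead of $M$ (Section 2.1).
- With one weight per source and a validation set linear in $s$, we obtain the factor $e^{1+L/K}$ (Section 2.2).
- For $2K\le L=O(K)$, and assuming that sparse noisy parity is hard, we prove matching lower bounds on the exponent for all polynomial-time learners, under both the additive utility and majority voting (Section 3.1).
- For $L\ge4K$, we prove that convex formulations need the factor $\sqrt{L/K}$ in the exponent (Section 3.2).

## 2 Algorithms for Matching the Optimal Weights

**Hardness of finding a pruning.** The following standard encoding shows why we use filters. Complement the variables of a Horn-3SAT formula, so that each clause has at most one negated literal. Create one source per variable and an extra source $*$. Turn each clause into a list that starts with $K$ documents of cost $0$ for each positive literal. If there is a negated literal, append $K$ documents of cost $1$ from its variable, and then $K$ documents of cost $0$ from $*$.

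The lists have length at most $4K$. Dropping $*$ never helps, and a pruning that keeps it errs exactly on the violated clauses. Under the Unique Games Conjecture it is NP-hard to distinguish a violated fraction $\eta$ from $\Omega(1/\log(1/\eta))$ [15]. So for each constant $C$ there is a constant $\delta>0$ for which finding a pruning of error $C\cdot\mathrm{OPT}+\delta$ is hard under that conjecture.

### 2.1 $(1+\epsilon)$-approximation Algorithm for Additive Utility Functions

**Theorem 2.1.** *Let $\epsilon\in(0,1]$ and $s\ge1$. There are $d=O(\min\{L,\sqrt{L/K}/\epsilon\})$ and a deterministic online algorithm with the following guarantee. In round $r$ it sees $\sigma^r$, outputs $\pi^r$, and then sees $c^r$. For every sequence of $N$ queries and every $w\in\mathcal W_s$,*

$$
\frac1N\sum_{r=1}^N\langle c^r,\pi^r\rangle\le\frac{1+\epsilon}{N}\sum_{r=1}^N\operatorname{err}(w;\sigma^r,c^r)+\frac{(s+1)^{O(d)}}{\sqrt N}.
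$$

*Each round takes $\operatorname{poly}(N,L)$ arithmetic operations. For i.i.d. queries, $N=(s+1)^{O(d)}/\delta^2$ suffices to learn, with probability $0.9$, a filter of error at most $(1+\epsilon)\mathrm{OPT}_s+\delta$. A variant that selects exactly $K$ positions and weights them equally has error at most $\mathrm{OPT}_s+\epsilon+\delta$.*

*Proof.* See Appendix A. ∎

The main observation is that the $n$ thresholds need not be approximated individually. The surviving documents see the counts $0,1,2,\dots$, each exactly once. Hence, for every polynomial $Q$ and every outcome of the sampling,

$$
\sum_{i=1}^n X_i\,Q(W_{i-1})=\sum_{j=0}^{W_n-1}Q(j). \tag{1}
$$

It therefore suffices for $Q$ to be close to the step function in total. We also keep $Q$ below the step. Then no document receives more mass than $w$ gives it, which makes the guarantee multiplicative.

Write $\nabla Q(j)=Q(j)-Q(j-1)$, and set

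$$
H=\lceil3200\sqrt{n/K}/\epsilon\rceil,\qquad d=\min\{n,4H\},\qquad B=80\cdot6^d .
$$

**Lemma 2.2.** *There is a polynomial $Q$ of degree at most $d$ such that:*

1. *$Q(j)\le\mathbb I\{j<K\}$ for $j=0,\dots,n-1$;*
2. *$\sum_{j=0}^{n-1}\big(\mathbb I\{j<K\}-Q(j)\big)\le\epsilon K/2$;*
3. *$\sum_{k=0}^j\binom jk|\nabla^kQ(j)|\le B$ for $j=0,\dots,n-1$.*

*Proof.* See Appendix B. ∎

We expand $\mathbb E[X_iQ(W_{i-1})]$ in monomials of the weights and treat each monomial as a free parameter. The learned parameters need not correspond to any corpus. They only have to produce a valid vote on one list at a time.

**Unbounded lists.** Lyu et al. show that only a prefix of the list matters when all weights are at least $\lambda$. Indeed, for $L=\lceil(2K+8\ln(1/\delta))/\lambda\rceil$, a Chernoff bound gives $\Pr[W_L<K]\le\delta$. Truncating at this depth changes the error by at most $\delta$. Theorem 2.1 therefore competes with all $w\in[\lambda,1]^M$ on lists of any length.

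### 2.2 Constant-factor Algorithm with One Weight per Source

A constant factor is possible with the original parameters, provided that we use them differently at query time.

**Theorem 2.3.** *Let $\rho=1+L/K$. There is an online algorithm with one weight per source and $O(L)$ operations per query such that, for every sequence and every $w\in\mathcal W_s$,*

$$
\frac1N\sum_{r=1}^N\langle c^r,\pi^r\rangle\le e^{\rho}\left(\frac1N\sum_{r=1}^N\operatorname{err}(w;\sigma^r,c^r)+\rho(1+\rho)\sqrt{\frac sN}\right).
$$

*Proof.* See Appendix C. ∎

## 3 Lower Bounds

### 3.1 Validation Set Size of Efficient Learners

*Setup.* In the $t$-sparse parity problem, $x\in\{0,1\}^m$ is a uniform secret. A sample is a pair $(J,Y)$, where $J$ is a uniform $t$-subset of $[m]$. Let $\chi_J(x)=(-1)^{\sum_{j\in J}x_j}$. In the planted case, $Y$ equals $-\chi_J(x)$, flipped with probability $\eta$. In the null case, $Y$ is an independent uniform sign.

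**Hypothesis (sparse LPN).** For each $\eta\in(0,1/2)$ there is $a>0$ such that, for all large $t$, no $\operatorname{poly}(m)$-time algorithm distinguishes the two cases with constant advantage from $m^{at}$ samples.

This is a standard assumption; see [16] and the discussion in [17]. A *statistical query* (SQ) learner instead asks for expectations of $[-1,1]$-valued functions of an example, and receives them up to a tolerance $\tau$. Below, polynomial time includes the evaluation of the output.

**Theorem 3.1.** *Let $K\ge6$, $L\ge2K$, $1\le t\le(K-2)/4$ and $M=m+1$. Suppose that a learner achieves one of the following with probability $2/3$ on every query distribution.*

*(a) It outputs a filter whose error exceeds that of the best pruning by at most $1/(144t)$.*

*(b) Whenever the top-$K$ majority vote of some pruning has error at most $\eta$, it outputs a predictor of the correct answer with error at most $1/2-\gamma$. Here $\eta\in(0,1/2)$ and $\gamma>0$ are constants.*

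*Under the hypothesis, for large fixed $t$, a polynomial-time learner needs $M^{\Omega(t)}$ validation queries. Unconditionally, an SQ learner with $q$ queries needs $q/\tau^2\ge\frac23\binom mt-O(t^2)$.*

*Proof.* See Appendix D. ∎

*Results and discussion.* Any utility of the selected documents can be handled by memorization: for each $\sigma$, choose the empirically best subset of at most $K$ positions. Every reweighting is a mixture of such rules, and there are at most $2^{L(M+1)^L}$ of them. So $M^{O(L)}/\epsilon^2$ queries suffice. Together with Theorems 2.1 and 3.1, this gives the following.

**Corollary 3.2.** *Assume sparse LPN. Fix $K,L,\epsilon$ with $2K\le L\le CK$ and with $\min\{K,1/\epsilon\}$ sufficiently large. As $M\to\infty$, the number of validation queries needed to come within $\epsilon$ of the best pruning is as follows, with constants that depend only on $C$.*

| Utility | Unlimited computation | Polynomial time |
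|---|---|---|
| Additive | $O(M/\epsilon^2)$ | $M^{\Theta(\min\{K,1/\epsilon\})}$ |
| Majority vote | $O(M/\epsilon^2)$ | $M^{\Theta(K)}$ |

The middle column is Hoeffding's inequality over the $2^M$ prunings. For the additive lower bound take $t=\min\{\lfloor(K-2)/4\rfloor,\lfloor1/(144\epsilon)\rfloor\}$. For majority voting take $t=\lfloor(K-2)/4\rfloor$, $\eta=1/4$ and $\gamma=1/8$.

Lyu et al. optimize the additive utility and then predict by majority vote. The corollary shows that the additive surrogate is what removes $K$ from the exponent. It also remains useful for voting. With $0/1$ costs, a $\pi$-weighted plurality vote errs only if $\langle c,\pi\rangle\ge1/2$, so its error is at most twice the additive error.

### 3.2 Number of Parameters in Convex Formulations

*Setup.* A *convex formulation* with $D$ parameters consists of a convex set $\Theta\subseteq\mathbb R^D$, filters $\pi(\theta,\sigma)$, and finite losses $\ell(\theta;\sigma,c)\ge\langle c,\pi(\theta,\sigma)\rangle$ that are convex in $\theta$. It is *$\epsilon$-accurate* if, on every distribution, $\inf_\theta\mathbb E\,\ell$ is at most $\epsilon$ above the error of the best pruning.

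**Theorem 3.3.** *Let $L\ge4K$, $M>2L$ and $\epsilon\le1/96$. Every $\epsilon$-accurate convex formulation satisfies*

$$
D+1\ge\frac1{49}\left\lfloor\frac{M-1}{L}\right\rfloor^{\Omega\left(\min\{K,1/\epsilon\}\sqrt{L/K}\right)}.
$$

*Proof.* See Appendix E. ∎

*Results and discussion.* The loss of Appendix A, multiplied by $1+\epsilon$, is an $\epsilon$-accurate formulation with $D\le(M+1)^{d+1}$. So for $L\ge4K$, $1/K\le\epsilon\le1/96$ and large $M$, the least number of parameters is $M^{\Theta(\sqrt{L/K}/\epsilon)}$. This holds without any complexity assumption.

## 4 Conclusion

For additive utilities and bounded $L/K$, the best reweighting of a corpus can be matched to any fixed accuracy in polynomial time. For $2K\le L=O(K)$, sparse LPN implies that the exponent of our validation set size is optimal up to a constant factor. The results are worst-case guarantees, the constants in the exponent are large, and we report no experiments. Whether nonconvex learners can avoid the factor $\sqrt{L/K}$ remains open.

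## A Proof of Theorem 2.1

Fix $Q$ from Lemma 2.2. Its three conditions are linear after introducing variables for the absolute values, so linear programming finds such a $Q$. Let $K'=K/(1+\epsilon)$. Then $(1-\epsilon)K\le K'\le(1-\epsilon/2)K$.

**Parameters.** There is one parameter $\theta_\alpha$ for each multiset $\alpha$ of $1$ to $d+1$ sources from $[M]$. We fix $\theta_\emptyset=1$, and $\theta_\alpha=0$ if $\alpha$ contains source $0$. For $A\subseteq[n]$, let $\sigma(A)$ be the multiset of sources at the positions in $A$. Define the affine scores

$$
v_i(\theta)=\sum_{A\subseteq[i-1],\ |A|\le d}(-1)^{|A|}\,\nabla^{|A|}Q(i-1)\,\big(\theta_{\sigma(A)}-\theta_{\sigma(A\cup\{i\})}\big)
$$

and the convex loss

$$
\ell(\theta;\sigma,c)=\frac1K\left[\sum_ic_i\,v_i^++\sum_i(v_i-1)^++\Big(K'-\sum_iv_i\Big)^+\right].
$$

**Every reweighting has a parameter vector of no greater loss.** Let $\theta^w_\alpha=\prod_{j\in\alpha}(1-w_j)$, with multiplicity. Then $\theta^w_{\sigma(A)}-\theta^w_{\sigma(A\cup\{i\})}$ is the probability that all of $A$ is dropped and $i$ is kept.

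If $R$ of the first $i-1$ documents are dropped, exactly $\binom Rk$ of their $k$-subsets are entirely dropped. Newton's formula gives

$$
Q(i-1-R)=\sum_k(-1)^k\binom Rk\nabla^kQ(i-1).
$$

Therefore $v_i(\theta^w)=\mathbb E[X_iQ(W_{i-1})]$.

By Lemma 2.2(1), $v_i(\theta^w)\le p_i(w)\le1$. The padding ensures $W_n\ge K$. So (1) and Lemma 2.2(1–2) give $\sum_iv_i(\theta^w)\ge K-\epsilon K/2\ge K'$. Both penalty terms vanish, and

$$
\ell(\theta^w;\sigma,c)\le\operatorname{err}(w;\sigma,c). \tag{2}
$$

**Every parameter vector gives a filter.** Clip each $v_i(\theta)$ to $[0,1]$, obtaining $\bar v_i$. If $\sum_i\bar v_i>K'$, scale the vector down to sum $K'$. Otherwise raise its coordinates in rank order, up to $1$ each, until the sum is $K'$. Call the result $y$, and output $\pi=y/K'$. This does not use $c$.

Since $\bar v_i\ge v_i-(v_i-1)^+$, the added mass is at most $(K'-\sum_iv_i)^++\sum_i(v_i-1)^+$. Also $\bar v_i\le v_i^+$ and $0\le c_i\le1$. Hence, for every $\theta$,

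$$
\langle c,y\rangle\le K\,\ell(\theta;\sigma,c),\qquad \langle c,\pi\rangle\le(1+\epsilon)\,\ell(\theta;\sigma,c). \tag{3}
$$

**Learning.** By Lemma 2.2(3), the linear part of each $v_i$ has $\ell_1$-norm at most $2B$. The subgradients of $\ell$ with respect to $v_i$ have absolute value at most $2/K$. So the subgradients with respect to $\theta$ have Euclidean norm at most $G=4nB/K$. For $w\in\mathcal W_s$,

$$
\|\theta^w\|_2^2\le\sum_{k=1}^{d+1}\Big(\sum_j(1-w_j)^2\Big)^k\le(s+1)^{d+1}=:\Lambda^2 .
$$

Run online subgradient descent from $\theta^1=0$ with step size $\Lambda/(G\sqrt N)$. Its regret against any point of norm at most $\Lambda$ is at most $\Lambda G\sqrt N$ [18]. Since $n/K\le d^2$, we have $\Lambda G=(s+1)^{O(d)}$. Combining the regret bound with (2) and (3) proves the online inequality.

**Running time.** Let $e_k(\sigma,i)$ be the vector whose $\alpha$-coordinate counts the $k$-subsets $A\subseteq[i]$ with $\sigma(A)=\alpha$. The linear part of $v_i$ is a combination of the vectors $e_k(\sigma,i-1)$ and $e_k(\sigma,i)$. Each iterate is thus a combination of $\operatorname{poly}(N,L)$ such vectors, and we need only their inner products.

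Vectors with different $k$ are orthogonal. Suppose that two prefixes contain $m_j$ and $m_j'$ documents from source $j$. The inner product of their vectors $e_k$ is the coefficient of $Z^k$ in

$$
\prod_{j\in[M]}\ \sum_{a\ge0}\binom{m_j}a\binom{m'_j}aZ^a .
$$

At most $L$ factors differ from $1$, so this takes $\operatorname{poly}(L)$ operations.

**Fresh queries.** For i.i.d. data, output the average of the $N$ filters used by the algorithm. By Azuma's inequality, its population error is at most the average online error plus $O(1/\sqrt N)$, with probability $0.95$. Hoeffding's inequality bounds the empirical error of a fixed optimal $w$ in the same way. This proves the bound $(1+\epsilon)\mathrm{OPT}_s+\delta$.

To select exactly $K$ positions, raise $y$ within $[0,1]^n$ until its sum is $K$. This adds at most $\epsilon$ to $\langle c,y\rangle/K$. Lay intervals of lengths $y_i$ end to end, draw $U$ uniformly from $[0,1)$, and select the intervals hit by $U,U+1,\dots,U+K-1$. Position $i$ is selected with probability $y_i$. The first inequality in (3) then gives error at most $\mathrm{OPT}_s+\epsilon+\delta$. ∎

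## B Proof of Lemma 2.2

If $4H\ge n$, let $Q$ interpolate $\mathbb I\{j<K\}$ on $0,\dots,n-1$. Then $|\nabla^kQ(j)|\le2^k$ for $k\le j$, and all three claims follow. From now on, $d=4H$.

We use Vaaler's theorem [19]. Let $\psi(x)=x-\lfloor x\rfloor-\frac12$. There is an odd trigonometric polynomial $\psi_H$ of degree at most $H$ such that $|\psi-\psi_H|\le F/2$, where

$$
F(x)=\left(\frac{\sin\pi(H+1)x}{(H+1)\sin\pi x}\right)^2\le\min\left\{1,\frac1{(2(H+1)\|x\|)^2}\right\}.
$$

Here $\|x\|$ is the distance to the nearest integer, and $F$ is an even trigonometric polynomial of degree $H$.

**A minorant.** Put $\kappa=K-\frac12$, and choose $\xi\in(0,\frac14)$ with $n\sin^2\pi\xi=\kappa$. Away from its jumps, the periodic indicator $I$ of $(-\xi,\xi)$ equals $2\xi+\psi(x-\xi)-\psi(x+\xi)$. Its Selberg minorant is the even trigonometric polynomial

$$
S(x)=2\xi+\psi_H(x-\xi)-\psi_H(x+\xi)-\tfrac12\big(F(x-\xi)+F(x+\xi)\big).
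$$

The gap $E=I-S$ satisfies $0\le E\le F(x-\xi)+F(x+\xi)\le2$ away from the jumps. By continuity, $-2\le S\le1$ everywhere.

**Squaring the gap.** Let $f(S)=4S^3-3S^4$.

- Where $I=0$, we have $-f(S)=E^3(4+3E)\in[0,20E^2]$.
- Where $I=1$, we have $1-f(S)=E^2(1+2S+3S^2)\in[0,6E^2]$.

Thus $0\le I-f(S)\le20E^2$, and $|f(S)|\le80$.

Since $f(S(x))$ is an even trigonometric polynomial of degree at most $4H$, it equals $Q(n\sin^2\pi x)$ for a polynomial $Q$ of degree at most $d$. An integer $j=n\sin^2\pi x$ with $x\in[0,\frac12]$ is below $K$ exactly when $x<\xi$. This proves claim 1.

**The total gap.** For $x\in[0,\frac12]$ and $u=n\sin^2\pi x$,

$$
\|x+\xi\|\ge|x-\xi|\ge\frac{|\sqrt u-\sqrt\kappa|}{\pi\sqrt n}.
$$

Set $\beta=\pi\sqrt n/(2(H+1))$, so that $\beta\le\epsilon\sqrt K/2000$. Then

$$
\mathbb I\{j<K\}-Q(j)\le80\,\varphi(j),\qquad \varphi(u)=\min\left\{1,\frac{\beta^4}{(\sqrt u-\sqrt\kappa)^4}\right\}.
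$$

The function $\varphi$ is nondecreasing up to the half-integer $\kappa$ and nonincreasing after it. Assign to each integer $j$ the adjacent interval of length $\frac12$ that faces $\kappa$. These intervals have disjoint interiors, and $\varphi\ge\varphi(j)$ on the interval of $j$. Substituting $u=(\sqrt\kappa+y)^2$ gives

$$
\sum_{j\ge0}\varphi(j)\le2\int_0^\infty\varphi(u)\,du\le2\left(\tfrac{16}3\beta\sqrt\kappa+2\beta^2\right)\le11\beta\sqrt K+4\beta^2 .
$$

Multiplying by $80$ gives less than $\epsilon K/2$, which proves claim 2.

**The coefficients.** Let $T_d$ be the Chebyshev polynomial. V. Markov's inequality [20] states that a polynomial of degree at most $d$, bounded by $1$ on $[-1,1]$, has $k$-th derivative bounded there by $T_d^{(k)}(1)$. Hence $|Q^{(k)}|\le80(2/n)^kT_d^{(k)}(1)$ on $[0,n]$.

For $k\le j$, the difference $\nabla^kQ(j)$ is a value of $Q^{(k)}$ on $[j-k,j]$. Using $\binom jk\le n^k/k!$ and Taylor's formula,

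$$
\sum_{k=0}^j\binom jk|\nabla^kQ(j)|\le80\sum_k\frac{2^k\,T_d^{(k)}(1)}{k!}=80\,T_d(3)\le80\cdot6^d. \qquad ∎
$$

## C Proof of Theorem 2.3

For weights $w$, let $\mu_i=\sum_{j\le i}w_{\sigma_j}$ and define

$$
\hat v_i(w)=\big(w_{\sigma_i}-\mu_{i-1}/K\big)^+,\qquad \hat\ell(w)=\frac1K\sum_ic_i\hat v_i(w).
$$

The loss $\hat\ell$ is convex. Markov's inequality gives

$$
p_i(w)\ge w_{\sigma_i}-\Pr[W_{i-1}\ge K]\ge w_{\sigma_i}-\mu_{i-1}/K,
$$

so $\hat\ell(w)\le\operatorname{err}(w;\sigma,c)$.

By definition, $\mu_i\le(1+1/K)\mu_{i-1}+\hat v_i$. Iterating this inequality and using the padding,

$$
K\le\mu_n\le e^{n/K}\sum_i\hat v_i=e^\rho\sum_i\hat v_i .
$$

The filter $\pi=\hat v/\sum_i\hat v_i$ is therefore well defined and satisfies $\langle c,\pi\rangle\le e^\rho\hat\ell(w)$.

The subgradients of $\hat\ell$ have norm at most $(n/K)(1+n/K)=\rho(1+\rho)$. Projected online subgradient descent on $[0,1]^M$, started at the all-ones vector, has regret at most $\rho(1+\rho)\sqrt{sN}$ against $\mathcal W_s$ [18]. This proves the inequality. Prefix and suffix sums compute the scores and a subgradient in $O(L)$ operations, and only sources in the list are updated. ∎

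## D Proof of Theorem 3.1

**The lists.** Use the sources $[m]\cup\{*\}$. Let $g=4\lfloor(K-2)/(4t)\rfloor$. Then $g\ge4$, $gt\le K-2$ and $g\ge K/(3t)$. Let $h\in\{1,2\}$ have the same parity as $K$.

Convert a sample $(J,Y)$ into a query with correct answer $Y$. Each document answers $\pm1$ and has cost $1$ if it is wrong and $0$ otherwise. The list consists of:

1. $K-gt$ documents from $*$ whose answers sum to $-h$;
2. for each $j\in J$, a block of $g$ documents from source $j$ whose answers sum to $0$;
3. $t$ blocks of $g$ documents from $*$, where all documents in the $k$-th block answer $(-1)^{k-1}$.

Its length is at most $2K$. The sources and answers depend only on $J$.

**Null case.** The answer $Y$ is independent of everything visible. Every filter and every predictor has error at least $1/2$.

**Planted case.** Consider the pruning that drops exactly the sources $j$ with $x_j=1$. If it drops $R$ members of $J$, the first $R$ blocks of part 3 enter the top $K$. The selected answers sum to

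$$
V=-h+g\,\mathbb I\{R\text{ is odd}\}.
$$

Thus $\operatorname{sign}V=-\chi_J(x)$, and the majority vote has error $\eta$.

The additive error is $\frac12-YV/(2K)$. We have $\mathbb E[YV\mid J]=(1-2\eta)|V|$, and $|V|\ge g/2$ when $R$ is odd. The characters $\chi_J$ are orthonormal, so $\mathbb E_x(\mathbb E_J\chi_J(x))^2=1/\binom mt$. Except with probability $9/\binom mt$ over $x$, it follows that $\Pr_J[R\text{ is odd}]\ge1/3$. For $\eta=1/4$, the expected additive error is then at most

$$
\frac12-\frac{g}{24K}\le\frac12-\frac1{72t}.
$$

Put $\zeta=1/(144t)$ in case (a) and $\zeta=\gamma$ in case (b). A successful learner has error at most $\frac12-\zeta$ in the planted case, apart from the exceptional $x$.

**Polynomial-time learners.** Run the learner on converted samples, enforcing its time bound by a clock. Estimate the error of its output on $O(1/\zeta^2)$ fresh samples. This distinguishes the planted case from the null case with constant advantage. The hypothesis therefore forces the learner to use more than $m^{at}-O(t^2)$ samples.

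**SQ learners.** We use the orthogonality argument of [21]. For a query $\phi(J,Y)\in[-1,1]$, let $\phi'(J)=(\phi(J,1)-\phi(J,-1))/2$. The planted and null expectations differ by $-(1-2\eta)\mathbb E_J[\phi'(J)\chi_J(x)]$. Over $x$, this difference has second moment at most $1/\binom mt$.

Fix the learner's randomness and consider the run in which all answers are null expectations. This run does not depend on $x$. By Chebyshev's inequality, all its answers are valid in the planted case except with probability $q/(\tau^2\binom mt)$.

The error of its output is also the expectation of a bounded function, and it is at least $1/2$ in the null case. So the planted error is at most $\frac12-\zeta$ with probability at most $1/(\zeta^2\binom mt)$. Against an oracle that returns the null expectation whenever it is valid, success with probability $2/3$ requires

$$
\frac q{\tau^2}+\frac1{\zeta^2}+9\ge\frac23\binom mt. \qquad ∎
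$$

## E Proof of Theorem 3.3

Let $t=\min\{K,\lfloor1/(96\epsilon)\rfloor\}$, $g=\lfloor K/t\rfloor$ and $b=\lfloor L/(2g)\rfloor$. Then $g\ge K/(2t)$, $b\ge2t$ and $b\ge tL/(4K)$.

**The lists.** Take a source $*$ and $b$ groups of sources. Each group contains $\nu=\lfloor(M-1)/L\rfloor$ pairs, which is possible because $2b\le L$. We consider the prunings $z$ that keep $*$ and exactly one source of each pair.

A list $\sigma$ chooses one source from each group and consists of:

1. $K-gt$ documents from $*$;
2. a block of $g$ documents from each chosen source;
3. a special block of $g$ documents from $*$;
4. $K$ more documents from $*$.

Its length is at most $2K+L/2\le L$. Define two cost vectors. The special block has cost $1$ under $c^+$ and cost $0$ under $c^-$. All other documents have cost $1/2$.

Let $f(z,\sigma)$ indicate that $z$ keeps fewer than $t$ of the chosen sources. Then

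$$
\operatorname{err}(z;\sigma,c^\pm)=\frac12\pm\frac g{2K}f(z,\sigma). \tag{4}
$$

**Convexity forces low rank.** Fix $z$. On every distribution over these finitely many pairs $(\sigma,c^\pm)$, accuracy gives $\inf_\theta\mathbb E[\ell-\operatorname{err}(z)]\le\epsilon$. For finitely many finite convex functions on a convex set, either some point makes all of them negative, or some convex combination of them is nonnegative everywhere [22, Theorem 21.1]. Hence there is a single $\theta_z$ such that

$$
\ell(\theta_z;\sigma,c^\pm)\le\operatorname{err}(z;\sigma,c^\pm)+2\epsilon\quad\text{for all }\sigma\text{ and both signs}. \tag{5}
$$

Every filter has $\langle c^+,\pi\rangle+\langle c^-,\pi\rangle\ge1$. So the convex function $\ell(\cdot;\sigma,c^+)$ dominates the concave function $1-\ell(\cdot;\sigma,c^-)$ on $\Theta$. By Fenchel duality [22, Theorem 31.1], an affine function $A_\sigma$ lies between them.

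Equations (4) and (5) give $|A_\sigma(\theta_z)-\operatorname{err}(z;\sigma,c^+)|\le2\epsilon$. After an affine rescaling, the sign matrix $[1-2f(z,\sigma)]$ is entrywise within

$$
8\epsilon K/g\le16t\epsilon\le1/6
$$

of a matrix of rank at most $D+1$.

**The rank is large.** This sign matrix is the $(b\nu,b,\mathrm{THR})$-pattern matrix, where $\mathrm{THR}$ tests whether fewer than $t$ of $b$ bits equal $1$. By Sherstov [14, Theorem 1.4], every matrix entrywise within $1/6$ of it has rank at least $\frac1{49}\nu^{\deg_{1/3}(\mathrm{THR})}$, where $\deg_{1/3}$ denotes approximate degree. Since $t\le b/2$, Paturi's theorem [9] gives

$$
\deg_{1/3}(\mathrm{THR})=\Theta(\sqrt{bt})=\Omega\big(t\sqrt{L/K}\big).
$$

This proves the theorem. ∎
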